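\documentclass[a4paper,12pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[top=2cm, bottom=2cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage{indentfirst}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand*{\ip}[1]{\left\langle{#1}\right\rangle}
\newcommand*{\norm}[1]{\left\lVert{#1}\right\rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\begin{center}
\Large
\textbf{The exact limit of $\ell_1$ recovery\\ over finite-dimensional algebras}
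\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\noindent
\textbf{Keywords}: compressed sensing, quaternion, matrix algebra, block sparsity, null space property, lower bounds.

\bigskip
\begin{abstract}
In experiments, $\ell_1$-norm minimization needs fewer measurements for sparse quaternion signals than for real ones. We determine how far this gain can go when the quaternions are replaced by an arbitrary finite-dimensional real algebra and the measurement matrix is chosen in the best possible way. The least number of measurements from which all $s$-sparse signals of length $n$ can be recovered is $(4+o(1))s$ as $s$ and $n/s$ tend to infinity. This is twice the number that determines such signals. The main result is the lower bound: if $m$ and $n/m$ are large, then the kernel of every $m\times n$ matrix over every algebra contains a vector whose $s$ largest entries carry a fraction at least $\sqrt{s/m}-o(1)$ of its $\ell_1$ norm. Gaussian matrices over matrix algebras attain this fraction.
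\end{abstract}

\section{Introduction}

An $s$-sparse signal of length $n$ is determined by $2s$ suitable linear measurements. Recovering every such signal by $\ell_1$-norm minimization costs more. Over the real numbers, order $s\log(n/s)$ measurements are sufficient~\cite{ct,fr} and necessary~\cite{fpru,ln}.

Bade\'nska and B{\l}aszczyk~\cite{bb} carried the theory based on the \textit{restricted isometry property} (RIP) over to the quaternions, and in~\cite{bbRIP} they verified the RIP for quaternion Gaussian matrices. Their experiments covered the range $m\geq2s$, where $m$ is the number of measurements, and quaternion matrices did much better than real matrices of the same size. They proposed two ways of going further: other algebraic structures, and matrices other than Gaussian ones. This raises the question of what the two together can achieve. Can a larger algebra and a well-designed matrix bring $\ell_1$ minimization down to $2s$ measurements?

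A signal over an algebra of dimension $d$ is a real block-sparse signal with blocks of length $d$, and part of the answer is known in that language. Stojnic, Parvaresh and Hassibi~\cite{sph} showed that Gaussian matrices with long blocks do approach $2s$ measurements when $m/n$ is close to~$1$. Stojnic~\cite{stojnic} found sufficient conditions for Gaussian matrices at all ratios $m/n$. For long blocks his condition for the recovery of all signals becomes $m>4s(1-s/n)$. These results concern one random ensemble. Deterministic block matrices with exactly computable restricted isometry constants were recently studied in~\cite{young}.

Much less is known about what no matrix can do. Volume arguments and estimates of Gelfand widths give $m\geq c\,(s+s\log(n/s)/d)$ with an unspecified constant~\cite{adr,du}. The logarithmic term fades as $d$ grows, and then we know of no general bound better than $m\geq2s$. The inequality $m\geq3s-1$ of McMullen and Shephard~\cite{ms}, valid for $n\geq m+2$, is a theorem about real matrices.

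In this article we close the gap between $2s$ and $4s$. Let $\gamma_s(\Phi)$ be the largest fraction of the $\ell_1$ norm that a vector in the kernel of $\Phi$ can have on $s$ coordinates. Recovery of all $s$-sparse signals is equivalent to $\gamma_s(\Phi)<\frac12$. We prove (Theorem~\ref{main}) that every $m\times n$ matrix over every algebra satisfies
$$ \gamma_s(\Phi)\geq\sqrt{\frac sm}-o(1), \qquad 1\leq s\leq m, $$
as $m$ and $n/m$ tend to infinity, with an error that does not depend on the algebra. Gaussian matrices over the algebra of real, complex or quaternion $k\times k$ matrices attain this bound once $k$ is large compared with $\log(n/m)$ (Theorem~\ref{gauss}). Hence the least possible number of measurements is $(4+o(1))s$ (Corollary~\ref{four}). A large algebra removes the logarithm, but a factor $2$ over the information-theoretic minimum always remains. In the error correction setting of~\cite{ct} the result says that, for a long code of high rate with $m$ check symbols, $\ell_1$ decoding cannot be guaranteed to correct more than about $m/4$ errors, however large the symbols are.

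The upper bound is an adaptation of known arguments~\cite{gordon,stojnic}; the contribution of the article is the lower bound. It resembles the Alon--Boppana theorem~\cite{nilli}, and the moment inequalities for random subframes in~\cite{hzg}, in that a random model turns out to be extremal. An eigenvalue bound is not enough here, because an eigenvector may be spread so unevenly over the coordinates that its $\ell_1$ norm is small. We deal with this in two ways. First, we replace the $\ell_1$ condition by a quadratic inequality with weights that depend on the support. This uses second-order optimality on a product of spheres, as in the analysis of low-rank semidefinite programs~\cite{mmmo}. Second, we minimize a log-determinant with an entropy penalty to find a subfamily of columns so homogeneous that the dependence of the weights on the support does no harm. This step is in the spirit of the passage to a spread subfamily in~\cite{alwz}. The constant then comes from the resolvent computation of Marchenko and Pastur~\cite{mp}, used as an inequality.

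Section~2 fixes the notation and introduces the null space constant. Section~3 contains four lemmas on block matrices, and Section~4 the proof of the lower bound. In Section~5 we show that the bound is attained, with stable recovery from noisy data. Section~6 treats a fixed ratio $s/n$, where we obtain the whole curve $4s(1-s/n)$ under a stronger null space property. The last section lists what remains open.

\section{Signals over an algebra}

By an \textit{algebra} we mean a real vector space $\A$ of finite dimension $d\geq1$ with a bilinear multiplication and a Euclidean norm $|\cdot|$. Associativity is not required. Examples are $\R$, $\CC$, the quaternions $\HH$, the octonions, the Clifford algebras, and the matrix algebras $M_k(\F)$, $\F\in\{\R,\CC,\HH\}$, with the Frobenius norm.

For $x\in\A^n$ put
$$ \norm{x}_1=\sum_{j=1}^n|x_j|, \qquad \norm{x}_2=\Big(\sum_{j=1}^n|x_j|^2\Big)^{1/2}. $$
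The vector $x_S$ agrees with $x$ on the set $S$ and vanishes elsewhere. We call $x$ \textit{$s$-sparse} if $x=x_S$ for some $S$ with $\#S\leq s$, and we write $\sigma_s(x)=\min_{\#S\leq s}\norm{x-x_S}_1$. Given $\Phi\in\A^{m\times n}$, data $y\in\A^m$ and a noise level $\eta\geq0$, we consider the problem
\begin{equation}\label{BP}
\argmin_{z\in\A^n}\norm{z}_1 \quad\text{subject to}\quad \norm{\Phi z-y}_2\leq\eta.
\end{equation}
We say that $\Phi$ \textit{recovers} $x$ if $x$ is the only solution for $y=\Phi x$ and $\eta=0$.

Let $Y$ be the range of $\Phi$, regarded as a real vector space. Then
\begin{equation}\label{blocks}
\Phi x=\sum_{j=1}^n\Phi_jx_j, \qquad \Phi_j\colon\A\to Y \text{ real linear}, \qquad D:=\dim Y\leq md.
\end{equation}
Our lower bounds use nothing but~\eqref{blocks}. They therefore hold for all real linear maps of rank at most $md$, including two-sided measurements such as $\sum_ja_{ij}x_jb_{ij}$.

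For real linear maps between Euclidean spaces, $^T$ denotes the adjoint, $\norm{\cdot}$ the operator norm and $\norm{\cdot}_F$ the Frobenius norm. The symbols $\preceq$ and $\prec$ refer to the usual order on symmetric operators.

\begin{definition}
The \textit{null space constant} of order $s$ of $\Phi$ is
$$ \gamma_s(\Phi)=\max\left\{\frac{\norm{h_S}_1}{\norm{h}_1}\colon\ h\in\ker\Phi\setminus\{0\},\ \#S\leq s\right\}, $$
with $\gamma_s(\Phi)=0$ if the kernel is trivial.
\end{definition}

As in the real case~\cite[Chapter~4]{fr}, $\Phi$ recovers all $s$-sparse signals if and only if $\gamma_s(\Phi)<\frac12$. Indeed, if $h\in\ker\Phi$, then $h_S$ and $-h_{S^c}$ have the same measurements, which gives necessity. Sufficiency follows from $\norm{x+h}_1\geq\norm{x}_1-\norm{h_S}_1+\norm{h_{S^c}}_1$ for $x=x_S$.

The null space constant controls a whole family of Euclidean norms on $Y$. In the next lemma $Y$ carries an arbitrary inner product.

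\begin{lemma}\label{euclid}
Suppose that $\gamma_s(\Phi)\leq\gamma<1$ and put $\rho=\gamma/(1-\gamma)$. Let $\beta_1,\ldots,\beta_n>0$ have sum~$1$ and let $Q_\beta=\sum_j\beta_j\Phi_j\Phi_j^T$. If $x=x_S$ and $\#S\leq s$, then
$$ \norm{x}_1\leq\bigg(\rho+\Big(\sum_{j\in S}\beta_j\Big)^{1/2}\bigg)\,\big|Q_\beta^{-1/2}\Phi x\big|. $$
\end{lemma}

\begin{proof}
The operator $Q_\beta$ is invertible because $\Phi$ maps onto $Y$. Put $w_j=\beta_j\Phi_j^TQ_\beta^{-1}\Phi x$. Then $\Phi w=\Phi x$ and $\sum_j|w_j|^2/\beta_j=|Q_\beta^{-1/2}\Phi x|^2$. The vector $h=x-w$ lies in the kernel, so $\norm{h_S}_1\leq\rho\norm{h_{S^c}}_1$. Hence
$$ \norm{x}_1\leq\norm{w_S}_1+\rho\norm{w_{S^c}}_1, $$
and it remains to apply the Cauchy--Schwarz inequality to both terms.
\end{proof}

\section{Four lemmas on block matrices}

Throughout this section $Y$ is a Euclidean space of dimension $D\geq1$.

The first lemma says that every family of positive semidefinite operators has a large subfamily on which all bounded linear statistics are concentrated, after normalization. The density of the subfamily does not depend on $D$. For operators $X_j$ and a nonempty finite set $J$ we write $X_J=\frac1{\#J}\sum_{j\in J}X_j$.

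\begin{lemma}\label{regular}
Let $X_j\succeq0$, $j\in J_0$, be operators on $Y$ with $X_{J_0}\preceq aI$, and let $\tau>0$. There is a set $J\subset J_0$ with $\#J\geq(1+a)^{-1/\tau}\#J_0$ that has the following property. Put $R=(I+X_J)^{-1/2}$. For every symmetric $M$ with $\norm{M}\leq1$ and every $\zeta\in(0,1]$,
$$ \frac1{\#J}\,\#\Big\{j\in J\colon \tr\big(MR(X_j-X_J)R\big)>\zeta D\Big\}\leq\exp\Big(1-\frac{\zeta^2}{4\tau}\Big). $$
\end{lemma}

\begin{proof}
Let $J$ minimize
$$ \log\det(I+X_J)+\tau D\log\frac{\#J_0}{\#J} $$
among the nonempty subsets of $J_0$. The first term is nonnegative, and the value at $J_0$ is at most $D\log(1+a)$. This gives the bound on $\#J$.

Let $J'$ be the set of indices in the statement and $p=\#J'/\#J$. We may assume $p>0$. Also $p<1$, since the traces in question average to zero over $J$. Put $\Delta=R(X_{J'}-X_J)R$. Then
$$ R(I+X_{J'})R=I+\Delta, \qquad R(I+X_{J\setminus J'})R=I-\frac p{1-p}\Delta. $$
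Comparing $J$ with $J'$ and with $J\setminus J'$ we obtain
$$ \log\det(I+\Delta)\geq-\tau D\log\frac1p, $$
$$ -\frac p{1-p}\tr\Delta\geq\log\det\Big(I-\frac p{1-p}\Delta\Big)\geq-\tau D\log\frac1{1-p}\geq-\tau D\frac p{1-p}. $$
The second line gives $\tr\Delta\leq\tau D$. With $g(t)=t-\log(1+t)$ we conclude that
$$ \tr g(\Delta)\leq\tau D\Big(1+\log\frac1p\Big). $$
The function $g$ is convex and increasing on $[0,\infty)$, and $g(t)\geq g(|t|)$ for $t>-1$. The trace norm of $\Delta$ is at least $\tr(M\Delta)>\zeta D$. By Jensen's inequality, $\tr g(\Delta)\geq Dg(\zeta)\geq D\zeta^2/4$. The bound on $p$ follows.
\end{proof}

The second lemma turns an $\ell_1$ inequality into a weighted quadratic one. Nothing is lost in the constant, and the price is one direction in each block.

\begin{lemma}\label{weights}
Let $r\geq2$, and let the maps $A_j\colon\R^r\to Y$, $j\in S$, satisfy
$$ \Big(\sum_{j\in S}|x_j|\Big)^2\leq V\Big|\sum_{j\in S}A_jx_j\Big|^2 \quad\text{for all } x_j\in\R^r. $$
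There are unit vectors $u_j\in\R^r$ and numbers $\alpha_j>0$ with $\sum_j\alpha_j\leq V$ such that
$$ \Big|\Pi\sum_{j\in S}A_jx_j\Big|^2\geq\sum_{j\in S}\frac{|x_j|^2}{\alpha_j} \quad\text{whenever } x_j\perp u_j \text{ for all } j, $$
where $\Pi$ is the orthogonal projection onto $\{A_ju_j\colon j\in S\}^\perp$.
\end{lemma}

\begin{proof}
Write $Ax=\sum_jA_jx_j$. The matrix $\Gamma=A^TA$ is positive definite. Let $u=(u_j)$ maximize $\ip{u,\Gamma^{-1}u}$ subject to $|u_j|=1$ for all $j$. For $z=\Gamma^{-1}u$ we have
$$ |Az|^2=\ip{u,z}\leq\sum_j|z_j|\leq\sqrt V\,|Az|, $$
so the maximum is at most $V$. The first-order conditions read $(\Gamma^{-1}u)_j=\alpha_ju_j$, and therefore $\sum_j\alpha_j\leq V$.

Let $v_j\perp u_j$ for all $j$. Along the curve $u_j(t)=(u_j+tv_j)/\sqrt{1+t^2|v_j|^2}$, the coefficient of $t^2$ in the objective must be nonpositive. This means that
$$ \ip{v,\Gamma^{-1}v}\leq\sum_j\alpha_j|v_j|^2. $$
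In particular $\alpha_j>0$.

Now let $x_j\perp u_j$ and put $v_j=x_j/\alpha_j$. We have $\Pi Ax=Ax'$, where each $x_j'-x_j$ is a multiple of $u_j$. Hence
$$ \sum_j\frac{|x_j|^2}{\alpha_j}=\ip{v,x'}\leq\ip{v,\Gamma^{-1}v}^{1/2}|Ax'|\leq\Big(\sum_j\frac{|x_j|^2}{\alpha_j}\Big)^{1/2}|\Pi Ax|, $$
which is the claim.
\end{proof}

The third lemma bounds the dimension of $Y$ from below. It is a deterministic form of the leave-one-out identity for resolvents, in which a whole batch of blocks is left out.

\begin{lemma}\label{trace}
Let $C_j\colon\R^{r-1}\to Y$, $j\in S$, and suppose that the block matrix $C=(C_j)_{j\in S}$ satisfies $C^TC\succ I$. For $R\subset S$ put
$$ G_R=\Big(I-\sum_{j\in R}C_jC_j^T\Big)^{-1}. $$
Partition $S$ into batches, let $R(j)$ be the complement in $S$ of the batch containing $j$, and put $\kappa_j=\tr\big(C_j^TG_{R(j)}C_j\big)$. Then $\kappa_j>0$, and for every $S'\subset S$ and $t>0$,
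$$ D\geq\tr G_S+\sum_{j\in S'}\Big((1+t)^2(r-1)-t^2\kappa_j\Big). $$
\end{lemma}

\begin{proof}
Write $C_R=(C_j)_{j\in R}$. The nonzero eigenvalues of $C_RC_R^T$ exceed $1$, so $G_R$ exists. Let $T$ be a batch, $R=S\setminus T$ and $N_T=C_T^TG_RC_T$. Since
$$ G_R=I-C_R(C_R^TC_R-I)^{-1}C_R^T, $$
the matrix $N_T-I$ is a Schur complement in $C^TC-I$. Thus $N_T\succ I$, and $\kappa_j>0$.

The identity $G_S=G_R+G_SC_TC_T^TG_R$ gives $-C_T^TG_SC_T=N_T(N_T-I)^{-1}$. Taking the trace of $I=G_S(I-CC^T)$ we get
$$ D=\tr G_S+\sum_T\tr\big(N_T(N_T-I)^{-1}\big). $$
For $y>1$ we have $\frac1{y-1}+t^2(y-1)\geq2t$, that is, $\frac y{y-1}\geq(1+t)^2-t^2y$. Consequently
$$ N_T(N_T-I)^{-1}\succeq(1+t)^2I-t^2N_T \qquad\text{and}\qquad N_T(N_T-I)^{-1}\succeq0. $$
Use the first inequality for the diagonal blocks indexed by $S'$ and the second for the others.
\end{proof}

Finally, we need a bounded substitute for the resolvent that is stable under perturbations of small rank. For $0<\theta\leq\frac12$ define
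$$ f(y)=\begin{cases} 1-y/\theta & \text{for } 0\leq y\leq1+\theta,\\ 1/(1-y) & \text{for } y\geq1+\theta. \end{cases} $$
This function is continuous and agrees with $1/(1-y)$ on $\{0\}\cup[1+\theta,\infty)$. Moreover,
\begin{equation}\label{fbounds}
-\frac1\theta\leq f(y)\leq1, \qquad f(y)\geq-\frac y\theta.
\end{equation}

\begin{lemma}\label{lowrank}
If $W,W'\succeq0$, then $\norm{f(W)-f(W')}_F\leq9\theta^{-2}\sqrt{\rank(W-W')}$.
\end{lemma}

\begin{proof}
Put $X=(I+W)^{-1}$ and $X'=(I+W')^{-1}$. Their difference has the rank of $W-W'$ and norm at most $1$, so $\norm{X-X'}_F^2\leq\rank(W-W')$. Write $f(y)=\varphi(1/(1+y))$. The Lipschitz constant of $\varphi$ is $\sup_y(1+y)^2|f'(y)|\leq9\theta^{-2}$. If $(\lambda_i,v_i)$ and $(\lambda_j',v_j')$ are orthonormal eigensystems of $X$ and $X'$, then
$$ \norm{\varphi(X)-\varphi(X')}_F^2=\sum_{i,j}\big(\varphi(\lambda_i)-\varphi(\lambda_j')\big)^2\ip{v_i,v_j'}^2\leq81\theta^{-4}\norm{X-X'}_F^2. \qedhere $$
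\end{proof}

\section{A lower bound for all matrices}

We can now prove the main result of the article.

\begin{theorem}\label{main}
For every $\varepsilon>0$ there is a number $K$, depending only on $\varepsilon$, with the following property. Let $\A$ be any algebra and let $\Phi\in\A^{m\times n}$, where $m\geq K$ and $n\geq Km$. Then
$$ \gamma_s(\Phi)\geq\sqrt{\frac sm}-\varepsilon \qquad\text{for all } 1\leq s\leq m. $$
\end{theorem}

\begin{proof}
Suppose that the claim fails for some $\varepsilon$. Then there is a sequence of counterexamples with $m\to\infty$ and $n/m\to\infty$. The algebra may change along the sequence. Necessarily $s/m>\varepsilon^2$, and after passing to a subsequence we may assume that
$$ \frac sm\to\lambda\in[\varepsilon^2,1], \qquad \gamma_s(\Phi)\leq\gamma:=\sqrt\lambda-\frac\varepsilon2. $$
Note that $0<\gamma<1$. Fix $\theta\in(0,\frac12]$ and put
$$ \rho=\frac\gamma{1-\gamma}, \qquad V=(1+\theta)(\rho+\theta)^2, \qquad V'=(1+\theta)V+\theta, \qquad L=\big\lceil324\,\theta^{-6}\big\rceil. $$
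Limits and the symbols $O(\cdot)$, $o(\cdot)$ refer to the sequence, and the implied constants may depend on $\varepsilon$, $\lambda$ and $\theta$. All inequalities are asserted for sufficiently late terms. We let $\theta\to0$ only at the end.

\medskip
\textit{Step 1. Truncation of the blocks.} Choose the inner product on $Y$ so that $\frac1n\sum_j\Phi_j\Phi_j^T=I$. The mean of $\norm{\Phi_j}_F^2$ is then $D\leq md$, so the set $J_0$ of indices with $\norm{\Phi_j}_F^2\leq2md$ has at least $n/2$ elements. For $j\in J_0$, fewer than $\theta d$ eigenvalues of $\Phi_j^T\Phi_j$ exceed $2m/\theta$. Put $r=\lceil(1-\theta)d\rceil$. There are isometries $U_j\colon\R^r\to\A$ such that the maps $B_j=\Phi_jU_j$, $j\in J_0$, satisfy
\begin{equation}\label{trunc}
\norm{B_j}^2\leq\frac{2m}\theta, \qquad B_jB_j^T\preceq\Phi_j\Phi_j^T.
\end{equation}
We also record that
\begin{equation}\label{dim}
D\leq\frac{mr}{1-\theta}\leq2mr.
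\end{equation}

\medskip
\textit{Step 2. The blocks are long.} We show that $r\to\infty$, by the usual volume argument~\cite{fpru,ln}. Let $q=\lfloor s/2\rfloor$. Among the $q$-element subsets of $J_0$, a fraction at most $2^q(q/\#J_0)^{q/2}$ meet a given one in more than $q/2$ points. A greedy choice therefore gives at least $2^{-q}(n/2q)^{q/2}$ such subsets with pairwise intersections of size at most $q/2$.

Fix a unit vector $v\in\R^r$. For each of these subsets, averaging over signs and using~\eqref{trunc} gives a signal $x$ with entries $\pm U_jv$ on the subset, zero elsewhere, and $|\Phi x|^2\leq m^2/\theta$. The difference of two such signals is $s$-sparse and has $\ell_1$ norm at least $q$. By Lemma~\ref{euclid} with $\beta_j=1/n$, their images are at distance at least $q/(\rho+1)$. Comparing volumes in $Y$ we get
$$ 2^{-q}\Big(\frac n{2q}\Big)^{q/2}\leq\bigg(1+\frac{2(\rho+1)m}{q\sqrt\theta}\bigg)^{D}=e^{O(mr)}. $$
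Since $q/m\to\lambda/2$ and $n/q\to\infty$, it follows that $r\to\infty$.

\medskip
\textit{Step 3. A homogeneous subfamily.} Apply Lemma~\ref{regular} with
$$ X_j=\theta^{-3}B_jB_j^T, \qquad a=2\theta^{-3}, \qquad \tau=\big(\log(n/m)\big)^{-1/2}. $$
Then $\tau\to0$, and the resulting set $J\subset J_0$ satisfies $\#J/m\to\infty$. Put $H=\frac1{\#J}\sum_{j\in J}B_jB_j^T$. Let $P$ be the spectral projection of $H$ for the interval $[0,\theta^3)$, and define
$$ Q=(I-P)H+\theta P, \qquad A_j=Q^{-1/2}B_j, \qquad \Sigma=\frac1{\#J}\sum_{j\in J}A_jA_j^T. $$
The operators $H$, $P$, $Q$, $\Sigma$ commute. Comparing their eigenvalues gives
\begin{equation}\label{Qbounds}
\tfrac12(H+\theta^3I)\preceq Q\preceq H+\theta I, \qquad Q\succeq\theta^3I, \qquad I-P\preceq\Sigma\preceq I-P+\theta^2P.
\end{equation}
In particular $\norm{A_j}^2\leq2m\theta^{-4}$. We need three further properties of the maps $A_j$.

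First, put $\beta_j=\big(\theta/n+\mathbf 1_J(j)/\#J\big)/(1+\theta)$. Then $Q_\beta\succeq Q/(1+\theta)$, and any $s$ of the $\beta_j$ have sum at most $s/\#J\leq\theta^2$. By Lemma~\ref{euclid},
\begin{equation}\label{l1lower}
\Big(\sum_{j\in S}|x_j|\Big)^2\leq V\Big|\sum_{j\in S}A_jx_j\Big|^2 \quad\text{for all } S\subset J,\ \#S\leq s,\ x_j\in\R^r.
\end{equation}

Second, let $F=Q^{-1/2}(H+\theta^3I)^{1/2}$. This operator is symmetric and $\norm{F}^2\leq2$. In the notation of Lemma~\ref{regular} we have $A_jA_j^T=FRX_jRF$. For a symmetric $M$ with $\norm{M}\leq1/\theta$, call an index $j\in J$ \textit{atypical for $M$} if
$$ \tr(A_j^TMA_j)>\tr(\Sigma M)+\theta D. $$
Lemma~\ref{regular}, applied to $\frac\theta2FMF$ and $\zeta=\theta^2/2$, shows that the atypical indices form a fraction at most
$$ p:=\exp\Big(1-\frac{\theta^4}{16\tau}\Big)=o(1) $$
of $J$.

Third, $\tr(P\Sigma)\leq\theta^2D$. Hence the set
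$$ J_1=\big\{j\in J\colon\norm{PA_j}_F^2\leq2\theta^2D\big\} $$
contains at least half of $J$.

\medskip
\textit{Step 4. Choice of the support.} Let $b=\lfloor s/L\rfloor$. Draw $j_1,\ldots,j_{Lb}$ from $J_1$ uniformly without replacement. Given any set of the other draws, each $j_i$ takes any particular value with probability at most $4/\#J$. Split the positions $1,\ldots,Lb$ into $L$ batches of size $b$.

Call $(a_1,\ldots,a_{Lb})$ \textit{admissible} if the $a_i$ are positive integer multiples of $\theta/s$ with sum at most $V'$. Such a vector is determined by the set of its partial sums, so there are at most $2^{V's/\theta}$ admissible vectors. For each of them and each batch $l$ put
$$ W_l=\sum_{i\notin\text{ batch }l}a_iA_{j_i}A_{j_i}^T, \qquad M_l=f(W_l). $$
The operator $M_l$ has norm at most $1/\theta$ and depends only on the draws outside batch $l$. Given these draws, the probability that more than $\theta b$ of the indices in batch $l$ are atypical for $M_l$ is at most $2^b(4p)^{\theta b}$. Since $b\geq s/(2L)$ and $p\to0$,
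$$ L\cdot2^{V's/\theta}\cdot2^b(4p)^{\theta b}\to0. $$

Next let $Z=\sum_iA_{j_i}A_{j_i}^T$. The numbers $\tr(A_jA_j^TA_{j'}A_{j'}^T)$ are nonnegative and $\Sigma\preceq I$, so
$$ \E\norm{Z}_F^2\leq sr\,(2m\theta^{-4})^2+16s^2\tr\Sigma^2=O(m^3r). $$
By the union bound and Markov's inequality we can fix an outcome such that:
\begin{itemize}
\item[(a)] for every admissible vector and every $l$, at most $\theta b$ of the indices in batch $l$ are atypical for $M_l$;
\item[(b)] $\norm{Z}_F=O(m^{3/2}r^{1/2})$.
\end{itemize}
Let $S=\{j_1,\ldots,j_{Lb}\}$. From now on we regard the batches as subsets $T_1,\ldots,T_L$ of $S$, we index admissible vectors by $S$, and we put $R_l=S\setminus T_l$.

\medskip
\textit{Step 5. Choice of the weights.} By~\eqref{l1lower}, Lemma~\ref{weights} applies to $(A_j)_{j\in S}$ and provides $u_j$, $\alpha_j$ and $\Pi$. Let $a_j$ be $(1+\theta)\alpha_j$ rounded up to a multiple of $\theta/s$. Then $\sum_ja_j\leq V'$, so this vector is admissible. From now on $W_l$ and $M_l$ refer to it.

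Let $C_j$ be the restriction of $\sqrt{a_j}\,\Pi A_j$ to $u_j^\perp\cong\R^{r-1}$. By Lemma~\ref{weights},
$$ C^TC\succeq(1+\theta)I, $$
so we may use Lemma~\ref{trace} and its notation. For every $R\subset S$ the spectrum of $C_RC_R^T$ lies in $\{0\}\cup[1+\theta,\infty)$, and hence $G_R=f(C_RC_R^T)$. Since $\Pi A_ju_j=0$, we have $C_jC_j^T=a_j\Pi A_jA_j^T\Pi$. Therefore
\begin{equation}\label{kappa}
G_{R_l}=f(\Pi W_l\Pi), \qquad \kappa_j=a_j\tr\big(A_j^T\Pi G_{R_l}\Pi A_j\big) \quad\text{for } j\in T_l.
\end{equation}

\medskip
\textit{Step 6. Comparison of traces.} We show that for most $j$ the trace in~\eqref{kappa} is not much larger than $\tr G_S$.

Put $E_l=\Pi G_{R_l}\Pi-M_l$. The projection $I-\Pi$ has rank at most $s$, and $G_{R_l}$ is the identity on its range. Thus
$$ E_l=f(\Pi W_l\Pi)-f(W_l)-(I-\Pi). $$
As $\rank(\Pi W_l\Pi-W_l)\leq2s$, Lemma~\ref{lowrank} gives $\norm{E_l}_F=O(m^{1/2})$. The operators $A_jA_j^T$ have nonnegative Frobenius inner products with each other. Hence any signed sum of those with $j\in T_l$ has Frobenius norm at most $\norm{Z}_F$, and by~(b),
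$$ \sum_{l=1}^L\sum_{j\in T_l}\big|\tr(A_j^TE_lA_j)\big|\leq\sum_{l=1}^L\norm{E_l}_F\norm{Z}_F=O(m^2r^{1/2}). $$
Because $r\to\infty$, only $o(m)$ terms on the left exceed $\theta mr$. Remove from $S$ the corresponding indices, and for each $l$ remove the indices in $T_l$ that are atypical for $M_l$. By~(a), the remaining set $S'$ satisfies
\begin{equation}\label{size}
\#S'\geq(1-\theta)\lambda m-o(m),
\end{equation}
and by~\eqref{dim} and~\eqref{kappa},
\begin{equation}\label{first}
\frac{\kappa_j}{a_j}\leq\tr(\Sigma M_l)+3\theta mr \quad\text{for } j\in S'\cap T_l.
\end{equation}

By~\eqref{fbounds} we have $-W_l/\theta\preceq M_l\preceq I$. Since $S\subset J_1$, we also have $\tr(PW_l)\leq2\theta^2DV'$. The last relation in~\eqref{Qbounds} now gives
\begin{equation}\label{second}
\tr(\Sigma M_l)\leq\tr M_l-\tr(PM_l)+\theta^2D\leq\tr M_l+(4V'+1)\theta mr.
\end{equation}

Finally, $G_S=f(CC^T)$ and $\rank(CC^T-W_l)\leq br+2s\leq2mr/L$. By Lemma~\ref{lowrank} and the choice of $L$,
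\begin{equation}\label{third}
\tr M_l-\tr G_S\leq\sqrt D\,\norm{M_l-G_S}_F\leq\frac{18\,mr}{\theta^2\sqrt L}\leq\theta mr.
\end{equation}
Adding~\eqref{first}, \eqref{second} and~\eqref{third} we arrive at
$$ \kappa_j\leq a_j\kappa \quad\text{for all } j\in S', \qquad\text{where}\quad \kappa=\tr G_S+(4V'+5)\theta mr. $$

\medskip
\textit{Step 7. Conclusion.} The set $S'$ is nonempty and the $\kappa_j$ are positive. Hence $\kappa>0$ and $\sum_{j\in S'}\kappa_j\leq V'\kappa$. Apply Lemma~\ref{trace} with $t=1/\sqrt{V'}$. The unknown quantity $\tr G_S$ cancels, and we obtain
$$ D\geq\Big(1+\frac1{\sqrt{V'}}\Big)^2(r-1)\,\#S'-(4V'+5)\theta mr. $$
Divide by $mr$ and pass to the limit, using~\eqref{dim}, \eqref{size} and $r\to\infty$:
$$ \frac1{1-\theta}\geq\Big(1+\frac1{\sqrt{V'}}\Big)^2(1-\theta)\lambda-(4V'+5)\theta. $$
This holds for every $\theta\in(0,\frac12]$, and $V'\to\rho^2$ as $\theta\to0$. Therefore
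$$ 1\geq\Big(1+\frac1\rho\Big)^2\lambda=\frac\lambda{\gamma^2}, $$
which contradicts $\gamma<\sqrt\lambda$.
\end{proof}

\section{Stable reconstruction over matrix algebras}

We now show that Theorem~\ref{main} is sharp. For real Gaussian block matrices the threshold below is that of~\cite{stojnic}. We include a short proof because we need matrices with entries in an algebra, and these have far fewer free parameters than general real linear maps on $\A^n$.

We use Gordon's theorem~\cite{gordon} in the following form (see~\cite[Theorem~9.21]{fr}). Let $G$ be a real matrix with $N$ rows and independent standard Gaussian entries. Let $T$ be a nonempty set of unit vectors, and put $w(T)=\E\sup_{z\in T}\ip{g,z}$ for a standard Gaussian vector $g$. Then for $u>0$, with probability at least $1-e^{-u^2/2}$,
\begin{equation}\label{escape}
\inf_{z\in T}|Gz|\geq\sqrt{N-1}-w(T)-u.
\end{equation}

\begin{theorem}\label{gauss}
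Let $0<\varepsilon<1$, $1\leq m\leq n$ and $k\geq64\varepsilon^{-2}\log(en/m)$. Let $\A=M_k(\F)$ with $\F\in\{\R,\CC,\HH\}$. Let $\Phi$ be a real $km\times kn$ matrix with independent centered Gaussian entries of variance $1/(km)$, regarded as an element of $\A^{m\times n}$. With probability at least $1-e^{-\varepsilon^2km/32}$ the following statements hold for all $s$, where $\gamma=\frac1{1-\varepsilon}\sqrt{s/m}$.
\begin{itemize}
\item[\textup{(i)}] $\gamma_s(\Phi)\leq\gamma$.
\item[\textup{(ii)}] If $s\leq n/2$ and $(1-\varepsilon)^2m>4s(1-s/n)$, then
\begin{equation}\label{l2NSP}
\sqrt s\norm{h_S}_2<\norm{h_{S^c}}_1 \quad\text{for all } h\in\ker\Phi\setminus\{0\} \text{ and } \#S=s.
\end{equation}
In particular, $\Phi$ recovers all $s$-sparse signals.
\item[\textup{(iii)}] If $\gamma<\frac12$, $x\in\A^n$ and $\norm{\Phi x-y}_2\leq\eta$, then every solution $x^\#$ of~\eqref{BP} satisfies
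$$ \norm{x^\#-x}_2\leq\frac1{1-2\gamma}\Big(2\gamma\,\frac{\sigma_s(x)}{\sqrt s}+\frac{8\eta}\varepsilon\Big). $$
\end{itemize}
\end{theorem}

\begin{proof}
For $z=(z_j)\in(\R^k)^n$ write $\norm{z}_1=\sum_j|z_j|$, and let $T$ be the set of unit vectors with $\norm{z}_1\leq(1-\varepsilon)\sqrt m$. Put $t=\sqrt{2\log(n/m)}$. For $z\in T$,
$$ \ip{g,z}\leq\sum_j|g_j||z_j|\leq(\sqrt k+t)\norm{z}_1+\Big(\sum_j\big(|g_j|-\sqrt k-t\big)_+^2\Big)^{1/2}. $$
By Gaussian concentration, $|g_j|>\sqrt k+v$ has probability at most $e^{-v^2/2}$. Each term of the last sum therefore has expectation at most $2e^{-t^2/2}=2m/n$. The assumption on $k$ gives $t+\sqrt2\leq\varepsilon\sqrt k/4$, so
$$ w(T)\leq(1-\varepsilon)\sqrt{km}+(t+\sqrt2)\sqrt m\leq\Big(1-\frac{3\varepsilon}4\Big)\sqrt{km}. $$
Also $\sqrt{km-1}\geq(1-\varepsilon/4)\sqrt{km}$. By~\eqref{escape} with $u=\varepsilon\sqrt{km}/4$, with the stated probability we have $\norm{\Phi z}_2\geq\varepsilon/4$ for all $z\in T$. (This is trivial if $T$ is empty.) On this event
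\begin{equation}\label{section}
\norm{z}_2\leq\frac{\norm{z}_1}{(1-\varepsilon)\sqrt m}+\frac4\varepsilon\norm{\Phi z}_2
\end{equation}
for all $z\in(\R^k)^n$.

A signal $h\in\A^n$ splits, by columns and by real components, into vectors $z^{(i)}\in(\R^k)^n$. The real matrix $\Phi$ acts on each of them separately. By Minkowski's inequality, $\sum_i\|z^{(i)}\|_1^2\leq\norm{h}_1^2$. Taking the $\ell_2$ norm of~\eqref{section} over $i$, we see that~\eqref{section} holds for every $h\in\A^n$ as well.

Statement (i) now follows from $\norm{h_S}_1\leq\sqrt s\norm{h}_2$.

For (ii), suppose that a nonzero $h\in\ker\Phi$ has $\norm{h_{S^c}}_1=v\sqrt s\norm{h_S}_2$ with $0\leq v\leq1$. By~\eqref{section} and the Cauchy--Schwarz inequality,
$$ (1-\varepsilon)^2m\leq\frac{\norm{h}_1^2}{\norm{h}_2^2}\leq\frac{(1+v)^2}{1/s+v^2/(n-s)}\leq4s\Big(1-\frac sn\Big), $$
because the third expression increases for $0\leq v\leq(n-s)/s$. This contradicts the assumption.

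For (iii), put $h=x^\#-x$ and let $S$ index the $s$ largest entries of $x$. From $\|x^\#\|_1\leq\norm{x}_1$ we get $\norm{h_{S^c}}_1\leq\norm{h_S}_1+2\sigma_s(x)$, and so $\norm{h}_1\leq2\sqrt s\norm{h}_2+2\sigma_s(x)$. Insert this and $\norm{\Phi h}_2\leq2\eta$ into~\eqref{section} and solve for $\norm{h}_2$.
\end{proof}

The two theorems together answer the question from the introduction.

\begin{corollary}\label{four}
Let $m^*(n,s)$ be the least $m$ for which some matrix $\Phi\in\A^{m\times n}$, over some algebra $\A$, recovers all $s$-sparse signals. Then
$$ \frac{m^*(n,s)}s\to4 \qquad\text{as } s\to\infty \text{ and } \frac ns\to\infty. $$
More generally, as $m\to\infty$ and $n/m\to\infty$, the infimum of $\gamma_s(\Phi)$ over all algebras and all $m\times n$ matrices is $\sqrt{s/m}+o(1)$, uniformly in $1\leq s\leq m$.
\end{corollary}

\begin{proof}
The second statement combines Theorem~\ref{main} with Theorem~\ref{gauss}(i). For $n\geq4s$, Theorem~\ref{gauss}(ii) with $m=4s$ and a small $\varepsilon$ gives $m^*(n,s)\leq4s$.

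Now fix $0<\varepsilon<1$ and let $\Phi$ have at most $(4-\varepsilon)s$ rows. Adding zero rows, we may assume that $m=\lfloor(4-\varepsilon)s\rfloor$. Then $\sqrt{s/m}\geq\frac12+\frac\varepsilon{16}$. If $s$ and $n/s$ are large enough, Theorem~\ref{main} gives $\gamma_s(\Phi)>\frac12$, and some $s$-sparse signal is not recovered.
\end{proof}

The logarithmic size of $k$ in Theorem~\ref{gauss} cannot be avoided. Suppose that $\A$ has a nonzero left ideal of dimension $d_0$, and that $\Phi$ recovers all $s$-sparse signals. Restricting the entries of the signal to one real line in this ideal gives a real matrix with $d_0m$ rows that recovers all $s$-sparse real vectors. By~\cite{fpru}, $d_0m\geq cs\log(n/s)$ when $s\geq2$ and $n/s$ is large. For $M_k(\F)$ one can take $d_0\leq4k$. A commutative associative algebra with unit has an ideal of dimension $1$ or $2$, so no such algebra removes the logarithm, whatever its dimension.

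\section{Proportional sparsity}

The proof of Theorem~\ref{main} discards most of the columns, so it does not reach a fixed ratio $s/n$. In that regime we can prove a matching lower bound for matrices with the property~\eqref{l2NSP}. This property is stronger than recovery, and it is what the RIP arguments of~\cite{bb,cRIP} establish.

\begin{theorem}\label{proportional}
Let $\A$ be any algebra and $1\leq s\leq n/2$. If $\Phi\in\A^{m\times n}$ satisfies~\eqref{l2NSP}, then
$$ m\geq4s\Big(1-\frac sn\Big)\Big(1-\frac3{\sqrt s}\Big). $$
\end{theorem}

\begin{proof}
Put $\sigma=s/n$. We may assume that $s\geq9$. We may also assume that the kernel is nontrivial, since otherwise $m\geq n\geq4s(1-\sigma)$. Let $E_j\colon\ker\Phi\to\A$ be the $j$-th coordinate map. For $\#S\leq s$ put
$$ c_j(S)=\begin{cases} -\sigma/(1-\sigma) & \text{for } j\in S,\\ 1 & \text{for } j\notin S, \end{cases} \qquad H_S=\sum_jc_j(S)E_j^TE_j. $$
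By~\eqref{l2NSP} and the Cauchy--Schwarz inequality, $H_S\succ0$ when $\#S=s$, and hence also for smaller sets. The numbers $\ell_j(S)=d-c_j(S)\tr(E_jH_S^{-1}E_j^T)$ satisfy
\begin{equation}\label{sumlev}
\sum_j\ell_j(S)=nd-\dim\ker\Phi=D.
\end{equation}

Let $\#S<s$, $j\notin S$ and $X=E_jH_S^{-1}E_j^T$. The operator $H_{S\cup\{j\}}=H_S-E_j^TE_j/(1-\sigma)$ is positive definite, so $X\prec(1-\sigma)I$, and
$$ E_jH_{S\cup\{j\}}^{-1}E_j^T=X\big(I-X/(1-\sigma)\big)^{-1}. $$
Write the $d$ eigenvalues of $X$ as $1-\sigma-y$ with $y>0$. Then
$$ \ell_j(S)=\sum_y(y+\sigma), \qquad \ell_j(S\cup\{j\})=(1-\sigma)\sum_y\frac{y+\sigma}y. $$
Both numbers are positive, and
\begin{equation}\label{edge}
\sigma\ell_j(S\cup\{j\})+(1-\sigma)\ell_j(S)=(1-\sigma)\sum_y\frac{(y+\sigma)^2}y\geq4\sigma(1-\sigma)d.
\end{equation}

For $1\leq i\leq s$ let $\mu_i$ and $\nu_i$ be the averages of $\ell_j(S\cup\{j\})$ and $\ell_j(S)$ over all pairs with $\#S=i-1$ and $j\notin S$. By~\eqref{edge}, $s\mu_i+(n-s)\nu_i\geq4s(1-\sigma)d$. Averaging~\eqref{sumlev} over the sets of size $i$ gives $D=i\mu_i+(n-i)\nu_{i+1}$ for $1\leq i<s$. Put $w=\lceil\sqrt s\rceil$ and sum this over $s-w\leq i\leq s-1$. Dropping the two extreme terms, we get
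$$ wD\geq\sum_{i=s-w+1}^{s-1}\big(i\mu_i+(n-i+1)\nu_i\big)\geq(w-1)\Big(1-\frac ws\Big)\,4s(1-\sigma)d. $$
The claim follows from $D\leq md$ and $(1-1/w)(1-w/s)\geq1-3/\sqrt s$.
\end{proof}

\section{Conclusions}

The improvement from real to quaternion measurements observed in~\cite{bb} has a definite limit for uniform recovery. Over all finite-dimensional algebras and all measurement matrices, the best null space constant of a long signal is asymptotically $\sqrt{s/m}$, and $\ell_1$-norm minimization needs $(4+o(1))s$ measurements. Gaussian matrices over matrix algebras of logarithmic size already come arbitrarily close to this, and they give stable reconstruction.

The lower bound is asymptotic. We have not tracked the number $K$ in Theorem~\ref{main}, and the value implicit in the proof is very large. For any one fixed algebra the logarithmic bound is eventually stronger. The content of the theorem is that the constant $4$ holds uniformly, however the algebra grows.

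The following problems remain open:\\
-- proving the bound $m\geq(4-o(1))s(1-s/n)$ at a fixed ratio $s/n$ from recovery alone, without the stronger property~\eqref{l2NSP},\\
-- deciding whether a non-Euclidean norm on the algebra can lower the constant $4$,\\
-- finding explicit matrices with $(4+\varepsilon)s$ rows over algebras of moderate dimension.

\begin{thebibliography}{99}

\bibitem{alwz} R.~Alweiss, S.~Lovett, K.~Wu, J.~Zhang, \textit{Improved bounds for the sunflower lemma}, Ann. of Math. 194 (2021), 795--815.

\bibitem{adr} U.~Ayaz, S.~Dirksen, H.~Rauhut, \textit{Uniform recovery of fusion frame structured sparse signals}, Appl. Comput. Harmon. Anal. 41 (2016), 341--361.

\bibitem{bb} A.~Bade\'nska, {\L}.~B{\l}aszczyk, \textit{Compressed sensing in the quaternion algebra}, arXiv:1704.08202 (2017).

\bibitem{bbRIP} A.~Bade\'nska, {\L}.~B{\l}aszczyk, \textit{Quaternion Gaussian matrices satisfy the RIP}, arXiv:1704.08894 (2017).

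\bibitem{cRIP} E.~J.~Cand\`es, \textit{The restricted isometry property and its implications for compressed sensing}, C. R. Math. Acad. Sci. Paris 346 (2008), 589--592.

\bibitem{ct} E.~J.~Cand\`es, T.~Tao, \textit{Decoding by linear programming}, IEEE Trans. Inform. Theory 51 (2005), 4203--4215.

\bibitem{du} S.~Dirksen, T.~Ullrich, \textit{Gelfand numbers related to structured sparsity and Besov space embeddings with small mixed smoothness}, J. Complexity 48 (2018), 69--102.

\bibitem{young} \textit{Exactly computing block restricted isometry constants with Young tableaux}, arXiv:2612.19502 (2026).

\bibitem{fpru} S.~Foucart, A.~Pajor, H.~Rauhut, T.~Ullrich, \textit{The Gelfand widths of $\ell_p$-balls for $0<p\leq1$}, J. Complexity 26 (2010), 629--640.

\bibitem{fr} S.~Foucart, H.~Rauhut, \textit{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{gordon} Y.~Gordon, \textit{On Milman's inequality and random subspaces which escape through a mesh in $\R^n$}, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988, 84--106.

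\bibitem{hzg} M.~Haikin, R.~Zamir, M.~Gavish, \textit{Frame moments and Welch bound with erasures}, Proc. IEEE International Symposium on Information Theory, 2018.

\bibitem{ln} N.~Linial, I.~Novik, \textit{How neighborly can a centrally symmetric polytope be?}, Discrete Comput. Geom. 36 (2006), 273--281.

\bibitem{mp} V.~A.~Marchenko, L.~A.~Pastur, \textit{Distribution of eigenvalues for some sets of random matrices}, Math. USSR-Sb. 1 (1967), 457--483.

\bibitem{ms} P.~McMullen, G.~C.~Shephard, \textit{Diagrams for centrally symmetric polytopes}, Mathematika 15 (1968), 123--138.

\bibitem{mmmo} S.~Mei, T.~Misiakiewicz, A.~Montanari, R.~I.~Oliveira, \textit{Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality}, Proc. Conference on Learning Theory, 2017.

\bibitem{nilli} A.~Nilli, \textit{On the second eigenvalue of a graph}, Discrete Math. 91 (1991), 207--210.

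\bibitem{stojnic} M.~Stojnic, \textit{Block-length dependent thresholds in block-sparse compressed sensing}, arXiv:0907.3679 (2009).

\bibitem{sph} M.~Stojnic, F.~Parvaresh, B.~Hassibi, \textit{On the reconstruction of block-sparse signals with an optimal number of measurements}, IEEE Trans. Signal Process. 57 (2009), 3075--3085.

\end{thebibliography}

\end{document}
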